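# Provably Small Datasets for Reward-Agnostic Linear Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration with linear features produces a dataset on which least-squares value iteration (LSVI) is later run for each new reward. For rewards that are bounded only in expectation, the known bounds on its size grow as the inverse square of an explorability coefficient, and collecting the data provably has this cost. We ask how many transitions must be *kept*.

We show that every MDP with zero inherent Bellman error has a weighted dataset of $\widetilde O(d^3H^2/\epsilon^2)$ transitions on which LSVI, for every linear reward, loses at most an $\epsilon$ fraction of the gap between the best and the worst policy. No norm bound or explorability is assumed. All three exponents are optimal for LSVI, and $\widetilde\Omega(d^3/\epsilon^2)$ transitions are necessary for any planner. In an explorable MDP, an agent can select a dataset of this size from its own experience.

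## 1 Introduction

A reward-free agent explores first and learns its objective later. In the algorithm FRANCIS of Zanette, Lazaric, Kochenderfer and Brunskill [2020], henceforth ZLKB, the first stage hands the second a list of transitions. This list cannot be replaced by its covariance matrices, because the regression target $\max_a\phi(s^+,a)^\top\theta$ is nonlinear in $\theta$. Its length determines the agent's memory and the cost of every later planning call. We determine how short it can be.

**Existing guarantees for reward-free exploration.** Known bounds on this length are sample complexity bounds. For values of order one, FRANCIS keeps $\widetilde O(d^3H^3/\epsilon^2)$ transitions. G-optimal design with a generative model keeps $\widetilde O(d^2H^3/\epsilon^2)$ [Lattimore et al., 2020; ZLKB, Appendix C]. Later work obtained a quadratic dependence on $d$ online in linear MDPs [Wagenmaker et al., 2022]. The explorability assumption has been removed statistically [Chen et al., 2022] and, for a single reward, computationally [Golowich and Moitra, 2024; Fan, 2026]. These guarantees assume pointwise bounded rewards.

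**Towards scale-free guarantees.** ZLKB also study *implicit regularity*, under which only the expected reward of each policy is bounded. Such a reward can be larger pointwise by a factor $1/\nu$, where $\nu$ is the explorability coefficient. The bounds above then grow by $1/\nu^2$, and ZLKB show that $\Omega(1/(\nu\epsilon)^2)$ episodes are necessary. Their argument leaves open whether the final dataset must be large.

**Sparsification.** A sum of seminorms on $\mathbb R^d$ can be approximated multiplicatively by $\widetilde O(d/\epsilon^2)$ reweighted terms [Jambulapati et al., 2023], extending classical results on zonoids [Bourgain et al., 1989; Talagrand, 1990]. This is the closest earlier work. It can be read as a statement about the successors of one state-action pair. LSVI must also extrapolate to other pairs through signed regression coefficients, and its errors accumulate over the horizon.

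**Contribution.** We prove that the optimal dataset size for LSVI is $\widetilde\Theta(d^3H^2/\epsilon^2)$, whatever the value of $\nu$. The upper bound combines a single experimental design for all timesteps with a vector-valued sparsification lemma. The squared error in that lemma scales with the regret of the data-collecting policies, and this regret is shared among all timesteps.

## 2 Preliminaries and Intuition

Consider an undiscounted MDP with horizon $H\ge2$, a fixed starting distribution and kernels $p_t$. The state and action sets are finite but arbitrarily large, and the available actions may depend on the state. Policies are deterministic and Markov.

We discard unreachable states and restrict the features at timestep $t$ to their span, so the vectors $\phi_t(s,a)$ span $\mathbb R^{d_t}$ with $d_t\le d$. Write
$$\bar\phi_{\pi,t}=\mathbb E_\pi\phi_t(s_t,a_t),\qquad V_\theta(s)=\max_a\phi_t(s,a)^\top\theta .$$
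The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C$ are positive absolute constants.

**Inherent Bellman error.** We assume that it is zero. That is, for every $t<H$ and $\theta\in\mathbb R^{d_{t+1}}$ there is a vector $T_t(\theta)$ with
$$\phi_t(s,a)^\top T_t(\theta)=\mathbb E_{s^+\sim p_t(s,a)}V_\theta(s^+)\quad\text{for all }(s,a).\tag{1}$$

**Rewards.** A linear reward is a sequence $r=(r_1,\dots,r_H)$ with $r_t\in\mathbb R^{d_t}$. Put
$$J_r(\pi)=\sum_t\bar\phi_{\pi,t}^\top r_t,\qquad \operatorname{span}(r)=\max_\pi J_r(\pi)-\min_\pi J_r(\pi).$$
The reward is *implicitly regular* if $|\bar\phi_{\pi,t}^\top r_t|\le1/H$ for all $\pi,t$. This implies $\operatorname{span}(r)\le2$. The explorability coefficient is $\nu=\min_t\min_{\|\theta\|=1}\max_\pi|\bar\phi_{\pi,t}^\top\theta|$.

**Datasets.** A transition $(s,a,s^+)$ is *feasible* at timestep $t$ if $p_t(s^+\mid s,a)>0$. A dataset lists, for each $t<H$, feasible transitions with weights $w_i>0$ such that $\Sigma_t=\sum_iw_i\phi_i\phi_i^\top$ is invertible, where $\phi_i=\phi_t(s_i,a_i)$. Its size is the total number of entries. LSVI computes
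$$\hat\theta_H=r_H,\qquad\hat\theta_t=r_t+\hat T_t(\hat\theta_{t+1}),\qquad \hat T_t(\theta)=\Sigma_t^{-1}\sum_iw_i\phi_iV_\theta(s_i^+),$$
and returns a greedy policy $\hat\pi$.

**Definition 1.** A dataset is *$\epsilon$-sufficient* if, for every linear reward $r$ and every resulting greedy policy,
$$\max_\pi J_r(\pi)-J_r(\hat\pi)\le\epsilon\operatorname{span}(r).$$

**Why selection beats sampling.** For a transition collected by a policy $\pi$, split the target $V_\theta(s^+)$ into the value of the action that $\pi$ takes at $s^+$ and a remainder.

The first part can be huge while nearly cancelling in expectation, which makes sampling expensive. It is linear in $\theta$, however, so weights that preserve $O(d^2)$ moments reproduce it exactly. The remainder is nonnegative, and its expected sum along a trajectory is a regret. Only this part has to be approximated.

## 3 Algorithm

For invertible matrices $A_1,\dots,A_{H-1}$, write $\psi_t=A_t\phi_t$ and $u_{\pi,t}=\mathbb E_\pi\|\psi_t(s_t,a_t)\|$. Define
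$$\Phi(A)=\tfrac12\max_\pi\sum_{t<H}u_{\pi,t}^2-\sum_{t<H}\log|\det A_t|.\tag{2}$$
This objective combines optimal design [Kiefer and Wolfowitz, 1960] across policies with the $L_1$ change of density of Lewis [1978] within each policy.

> **Algorithm 1.**
>
> 1. **Design.** Minimize $\Phi$, and let $\lambda$ be the distribution over policies given by Lemma 2.
> 2. **Pool.** For each $t<H$, list the tuples $i=(\pi,s,a,s^+)$ with $\phi_t(s,a)\ne0$ and $\mu_i:=\lambda_\pi\Pr_\pi(s_t=s,a_t=a,s_{t+1}=s^+)>0$. Put
> $$\psi_i=A_t\phi_i,\qquad w_i^0=\frac{\mu_iu_{\pi,t}}{\|\psi_i\|},\qquad\phi_i^+=\phi_{t+1}(s^+,\pi_{t+1}(s^+)).$$
> 3. **Thin.** Apply Lemma 3, as specified in Section 5.4, to obtain sparse multipliers $m_i\ge0$ that preserve $\sum_iw_i^0\psi_i\psi_i^\top$ and $\sum_iw_i^0\psi_i(\phi_i^+)^\top$.
> 4. Return the transitions with $m_i>0$, weighted by $w_i=m_iw_i^0$.

Algorithm 1 uses the true dynamics. Appendix B gives a version that uses only sampled episodes. We make no claim about the running time of either.

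## 4 Main Result

**Theorem 1.** *For every MDP satisfying (1) and every $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon$-sufficient dataset of size at most*
$$C\,\frac{d^3H^2}{\epsilon^2}\log^5\frac{dH}{\epsilon}.$$

Under the hypotheses of ZLKB, the selection can be made online.

**Theorem 2.** *Assume also that $\|\phi_t\|\le1$, that $\|T_t(\theta)\|\le\|\theta\|$, and that a lower bound $\nu>0$ on explorability is known. Using $\operatorname{poly}(d,H,1/\nu,1/\epsilon,\log(1/\delta))$ episodes, an agent can select from its observed transitions a dataset whose size obeys the bound of Theorem 1. With probability at least $1-\delta$, LSVI on it is $\epsilon$-optimal for all implicitly regular rewards.*

| Method | Access | Transitions kept |
|---|---|---|
| FRANCIS | online | $d^3H^3/(\nu\epsilon)^2$ |
| G-optimal design + LSVI | generative model | $d^2H^3/(\nu\epsilon)^2$ |
| Theorem 2 | online | $d^3H^2/\epsilon^2$ |
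| Theorem 1 (allows $\nu=0$) | known dynamics | $d^3H^2/\epsilon^2$ |

*Table 1: Dataset size for implicitly regular rewards and small $\epsilon$, ignoring logarithms.*

**Can LSVI work with fewer transitions?** Only by logarithmic factors.

**Theorem 3.** *Let $\epsilon\le1/8$ and $d\ge C\log(dH/\epsilon)$. There is an MDP satisfying (1) in which every $\epsilon$-sufficient dataset has size at least*
$$\frac{c\,d^3H^2}{\epsilon^2\log(dH/\epsilon)}.$$
*This holds even if ties are broken in favor of LSVI.*

**Is the cubic dependence on $d$ caused by least squares?** It persists for every planner, already for $H=2$ and implicitly regular rewards. Here a *planner* is any deterministic map from a list of transitions, a string of $B$ bits and a reward to a policy. The bits can encode weights, regularization or other advice about the MDP.

**Theorem 4.** *Let $H=2$, $\epsilon\le1/112$, $B\ge1$ and $d\ge C\log(dB/\epsilon)$. There are states, actions and features such that, for every planner, some kernel satisfying (1) has the following property. For every string and every list of at most*
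$$\frac{c\,d^3}{\epsilon^2\log(dB/\epsilon)}$$
*feasible transitions, the planner is more than $\epsilon$-suboptimal on some implicitly regular reward.*

At constant horizon, $\widetilde O(d^2/\epsilon^2)$ transitions suffice for norm-bounded rewards. Passing to implicit regularity therefore costs a factor of about $d$ in worst-case storage, however small $\nu$ is.

## 5 Technical Analysis

### 5.1 Regression errors as a change of reward

For a sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_H)$, define a reward by $r^{\boldsymbol\theta}_t=\theta_t-T_t(\theta_{t+1})$ and $r^{\boldsymbol\theta}_H=\theta_H$. Its optimal action values are $\phi_t^\top\theta_t$. Let $\Gamma=\operatorname{span}(r^{\boldsymbol\theta})$, and set
$$f_\theta(s,a)=V_\theta(s)-\phi_t(s,a)^\top\theta,\qquad N_\theta(s)=\max_af_\theta(s,a).$$
The map $\theta\mapsto N_\theta(s)$ is a seminorm, and $|f_\theta(s,a)-f_{\theta'}(s,a)|\le N_{\theta-\theta'}(s)$.

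For every policy $\pi$,
$$\sum_t\mathbb E_\pi f_{\theta_t}(s_t,a_t)\le\Gamma,\qquad\text{and}\qquad\mathbb E_\pi N_{\theta_t}(s_t)\le\Gamma\ \text{ for each }t.\tag{3}$$
The first sum telescopes to the regret of $\pi$ under $r^{\boldsymbol\theta}$. The second bound follows from the first by switching to a worst action at timestep $t$.

**Lemma 1.** *A dataset is $\epsilon$-sufficient if, for all $\pi$ and $\boldsymbol\theta$,*
$$\sum_{t<H}\big|\bar\phi_{\pi,t}^\top\big(\hat T_t(\theta_{t+1})-T_t(\theta_{t+1})\big)\big|\le\frac\epsilon4\,\Gamma .$$

*Proof.* Run LSVI on $r$. Let $e_t=\hat T_t(\hat\theta_{t+1})-T_t(\hat\theta_{t+1})$ and $e_H=0$. Then $r^{\hat{\boldsymbol\theta}}=r+e$, so $\hat\pi$ is optimal for $r+e$. Its regret under $r$ is therefore at most $\operatorname{span}(e)$. By hypothesis,
$$\operatorname{span}(e)\le\tfrac\epsilon2\operatorname{span}(r+e)\le\tfrac\epsilon2\operatorname{span}(r)+\tfrac12\operatorname{span}(e).\qquad\blacksquare$$

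### 5.2 One design for all timesteps

**Lemma 2.** *The minimum of $\Phi$ is attained. At a minimizer there is a distribution $\lambda$ over policies such that, for all $t<H$ and all policies $\pi'$,*
$$\sum_\pi\lambda_\pi u_{\pi,t}\,\mathbb E_\pi\frac{\psi_t\psi_t^\top}{\|\psi_t\|}=I,\qquad\sum_\pi\lambda_\pi u_{\pi,t}^2=d_t,\qquad\sum_{t<H}u_{\pi',t}^2\le dH.\tag{4}$$
*Terms with $\psi_t=0$ are read as zero.*

*Proof.* Every state-action pair is visited by some policy, and the features span. The first term of $\Phi$ is thus half a squared norm. Hence $\Phi\to\infty$ when $A$ grows or some $A_t$ becomes singular, and a minimizer exists.

Each $u_{\pi,t}$ is smooth at invertible $A_t$. The first-order condition for a maximum of finitely many smooth functions gives a distribution $\lambda$, supported on the maximizing policies, with
$$\sum_\pi\lambda_\pi u_{\pi,t}\,\mathbb E_\pi\big[\psi_t\phi_t^\top/\|\psi_t\|\big]=A_t^{-\top}.$$
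Multiplying on the right by $A_t^\top$ gives the first identity, and taking traces gives the second. Summing the second over $t$ shows that the maximum in (2) equals $\sum_{t<H}d_t$. $\blacksquare$

### 5.3 Thinning a timestep

**Lemma 3** (see Appendix A). *Let $0<\kappa\le1$. For each $i$ in a finite set, suppose we are given*

- *a seminorm $N_i$ on $\mathbb R^d$;*
- *a positively homogeneous $f_i\ge0$ with $|f_i(\theta)-f_i(\theta')|\le N_i(\theta-\theta')$;*
- *a vector $v_i$ in a common Euclidean space, with $\|v_i\|^2\le1/\kappa$;*
- *a vector $y_i\in\mathbb R^q$.*

*Put $F=\sum_i(1+\|v_i\|^2)N_i$ and $G=\sum_i(f_i+\kappa N_i)$. There are multipliers $m_i\ge0$, at most $C\big(q+\frac d\kappa\log^5\frac{2d}\kappa\big)$ of them nonzero, such that $\sum_i(m_i-1)y_i=0$ and*
$$\Big\|\sum_i(m_i-1)f_i(\theta)v_i\Big\|^2\le\kappa\,F(\theta)\,G(\theta)\quad\text{for all }\theta.$$

Bounding the error through $G$, rather than $\sum_iN_i$, is what saves a factor $H$ below.

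### 5.4 Proof of Theorem 1

Set $\kappa=\epsilon^2/(64d^2H)$. At timestep $t$, apply Lemma 3 to the pool entries $i=(\pi,s,a,s^+)$ with
$$f_i(\theta)=\mu_if_\theta(s^+,\pi_{t+1}(s^+)),\qquad N_i(\theta)=\mu_iN_\theta(s^+),\qquad v_i=u_{\pi,t}\frac{\psi_i}{\|\psi_i\|},$$
and $y_i=w_i^0\big(\psi_i\psi_i^\top,\psi_i(\phi_i^+)^\top\big)$. Here $q\le2d^2$, and $\|v_i\|^2\le dH\le1/\kappa$ by (4). Each timestep retains $O(d^3H\epsilon^{-2}\log^5(dH/\epsilon))$ transitions, which gives the size bound.

By (4) and the first preserved moment, $\Sigma_t^{-1}=A_t^\top A_t$. With the weights $w^0$, the backup is exactly $T_t$: sum over $s^+$ and use (1). We also have $\mu_iV_\theta(s_i^+)=\mu_i(\phi_i^+)^\top\theta+f_i(\theta)$, and the second preserved moment cancels the linear term. Therefore
$$\hat T_t(\theta)-T_t(\theta)=A_t^\top E_t(\theta),\qquad E_t(\theta):=\sum_i(m_i-1)f_i(\theta)v_i .$$

Fix $\boldsymbol\theta$, and evaluate $E_t,F_t,G_t$ at $\theta_{t+1}$. By (3) and (4),
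$$F_t\le\sum_\pi\lambda_\pi(1+u_{\pi,t}^2)\Gamma\le2d\Gamma,\qquad\sum_tG_t\le\Gamma+H\kappa\Gamma\le2\Gamma.$$
Consequently
$$\sum_t\|E_t\|^2\le4d\kappa\,\Gamma^2.\tag{5}$$
Finally, $\|A_t\bar\phi_{\pi,t}\|\le u_{\pi,t}$. Cauchy–Schwarz and (4) give, for every $\pi$,
$$\sum_t|\bar\phi_{\pi,t}^\top A_t^\top E_t|\le\sqrt{dH}\cdot2\sqrt{d\kappa}\,\Gamma=\frac\epsilon4\Gamma.$$
Lemma 1 completes the proof. $\blacksquare$

## 6 Discussion

Explorability governs how long an agent must sample, but it plays no role in how much the agent must remember. Several questions remain open:

- The factor $H^2$ is proved necessary only for LSVI under Definition 1. Other planners, or the smaller implicitly regular class, might permit less.
- Both lower bounds use exponentially many actions, and we do not know the optimal size with two actions.
- The online procedure involves a nonconvex search, and it would be useful to make it computationally efficient.

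## A Analysis of Thinning

The covering argument in Lemma 4 is adapted from Jambulapati et al. [2023]. Lemma 5 is a standard partial coloring statement, proved with a continuous version of the walk of Lovett and Meka [2015]. Sparsifying by repeated partial coloring follows Reis and Rothvoss [2020]. Throughout this appendix, $g$ is a standard Gaussian vector.

### A.1 A Gaussian bound

**Lemma 4.** *In the setting of Lemma 3, suppose there are $n\ge\max\{2,1/\kappa\}$ terms. There is a set $I_0$ of at least $5n/6$ indices such that, for every $I\subseteq I_0$,*
$$\mathbb E\sup_{F(\theta)>0}\frac{\|\sum_{i\in I}g_if_i(\theta)v_i\|}{\sqrt{F(\theta)G(\theta)}}\le C\sqrt{\frac dn}\log^{5/2}n.$$

*Proof.* All the functions are invariant under translation by $\ker F$, so we may assume that $F$ is a norm. Let $X$ have density proportional to $e^{-F}$. Then $\mathbb EF(X)$ equals the dimension, which is at most $d$.

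Write $\omega_i=1+\|v_i\|^2$ and $I_0=\{i:\omega_i\mathbb EN_i(X)\le6d/n\}$. Markov's inequality gives $|I_0|\ge5n/6$. Define the seminorm $|\theta|_*=\max_{i\in I_0}\omega_iN_i(\theta)$.

*Covering.* The lemma of Borell [1974] states that $\Pr(N(X)>x\,\mathbb EN(X))\le2e^{-cx}$ for any seminorm $N$ and log-concave $X$. A union bound gives $\Pr(|X|_*\le\beta)\ge1/2$ for $\beta=C(d/n)\log n$.

Suppose $\theta_1,\dots,\theta_P\in\{F\le1\}$ are pairwise more than $\tau$ apart in $|\cdot|_*$. The $|\cdot|_*$-balls of radius $\beta$ about the points $2\beta\theta_j/\tau$ are disjoint. By the triangle inequality for $F$, each has probability at least $\frac12e^{-2\beta/\tau}$. Thus
$$P\le2e^{2\beta/\tau}.\tag{6}$$
Applying (6) to the three points $0,\pm\theta$ shows that $|\theta|_*\le5\beta$ whenever $F(\theta)\le1$.

*Chaining.* Let $Z(\theta)=\sum_{i\in I}g_if_i(\theta)v_i$ and $\Theta_\sigma=\{F\le1,\ G\le\sigma\}$. For $\theta,\theta'\in\Theta_\sigma$,
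$$\sum_{i\in I}\|v_i\|^2(f_i(\theta)-f_i(\theta'))^2\le|\theta-\theta'|_*\sum_i\big(f_i(\theta)+f_i(\theta')\big)\le2\sigma|\theta-\theta'|_*.\tag{7}$$
By (6), $\Theta_\sigma$ contains a $\tau_k$-net of size at most $\exp(2^k)$, where $\tau_k=5\beta2^{-k}$. For $k=0$, take the net $\{0\}$.

The approximations of a point at levels $k-1$ and $k$ are within $3\tau_k$ of each other. By (7), the corresponding increment of $Z$ has second moment at most $6\sigma\tau_k$. There are at most $\exp(2^{k+1})$ such increments. By Gaussian concentration, their expected maximal norm is at most
$$\sqrt{6\sigma\tau_k}\,\big(1+2\cdot2^{k/2}\big)\le C\sqrt{\sigma\beta}.$$

Stop at $k=\lceil\log_2n\rceil$. By Cauchy–Schwarz and (7), the remainder is at most $\|g\|\sqrt{2\sigma\tau_k}$, whose mean is at most $C\sqrt{\sigma\beta}$. Hence
$$\mathbb E\sup_{\Theta_\sigma}\|Z\|\le C\sqrt{\sigma\beta}\log n.$$

*Peeling.* Since $0\le f_i\le N_i$ and $1\le\omega_i\le2/\kappa$, we have $\kappa^2/2\le G/F\le2$. Normalize $F(\theta)=1$, divide the last bound by $\sqrt{\sigma/2}$, and sum over the $O(\log n)$ dyadic values of $\sigma$ covering this range. $\blacksquare$

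### A.2 Partial coloring

**Lemma 5.** *Let $U\subseteq\mathbb R^n$ be a subspace of codimension at most $n/4$, and let $\mathsf p$ be a seminorm. Some $x\in U\cap[-1,1]^n$ has at least $n/4$ coordinates equal to $-1$ and satisfies $\mathsf p(x)\le8\,\mathbb E\,\mathsf p(g)$.*

*Proof.* Let $W$ be a standard Brownian motion, and run $dX_s=\Pi_s\,dW_s$ from $0$ until time $16$. A coordinate freezes when it reaches $\pm1$. The matrix $\Pi_s$ is the orthogonal projection onto the vectors of $U$ that vanish on the frozen coordinates.

While fewer than $n/2$ coordinates are frozen, $\Pi_s$ has rank at least $n/4$. Since
$$\mathbb E\int_0^{16}\operatorname{rank}\Pi_s\,ds=\mathbb E\|X_{16}\|^2\le n,$$
at least $n/2$ coordinates end up frozen with probability at least $3/4$.

The process $W'=\int(2\Pi_s-I)\,dW_s$ is also a standard Brownian motion, and $X=(W+W')/2$. Thus $\mathbb E\,\mathsf p(X_{16})\le4\,\mathbb E\,\mathsf p(g)$, and the required seminorm bound holds with probability at least $1/2$. Take an outcome with both properties, and negate it if necessary. $\blacksquare$

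### A.3 Proof of Lemma 3

Let $n_*=C'\big(q+\frac d\kappa\log^5\frac{2d}\kappa\big)$ for a large constant $C'$. Suppose $n>n_*$ terms remain. Apply Lemma 4 to the three families
$$(f_i,N_i,v_i),\qquad(\omega_iN_i,\omega_iN_i,1),\qquad(f_i+\kappa N_i,2N_i,1).$$
The denominators for the second and third families are at most $2F$ and $\sqrt{12/\kappa}\,G$, respectively. The three index sets share at least $n/2$ indices.

On these indices, apply Lemma 5 to the sum of the three suprema, viewed as a seminorm of the coefficient vector, with $U=\{x:\sum_ix_iy_i=0\}$. Extend $x$ by zero. At least $n/8$ of its coordinates equal $-1$. With $\delta_n=C\sqrt{d/n}\log^{5/2}n$, the following hold at every $\theta$:
$$\Big\|\sum_ix_if_iv_i\Big\|\le\delta_n\sqrt{FG},\qquad\Big|\sum_ix_i\omega_iN_i\Big|\le\delta_nF,\qquad\Big|\sum_ix_i(f_i+\kappa N_i)\Big|\le\frac{\delta_n}{\sqrt\kappa}G.$$

Multiply $f_i,N_i,y_i$ by $1+x_i$, delete the terms with $x_i=-1$, and repeat until at most $n_*$ terms remain. Let $m_i$ be the product of the factors applied to term $i$.

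The number of terms falls geometrically. For large $C'$, the values $\delta_n$ encountered therefore sum to at most $C\delta_{n_*}\le\sqrt\kappa/2$. It follows that $F$ and $G$ never exceed $e^{1/2}$ times their initial values. The total vector error is at most $\frac12\sqrt\kappa\,e^{1/2}\sqrt{FG}\le\sqrt{\kappa FG}$. Every step preserves $\sum_iy_i$. $\blacksquare$

## B Online Selection

We prove Theorem 2. Set
$$\tau=\frac{\nu}{10\sqrt{dH}},\qquad\zeta=\frac{\epsilon\nu}{240\sqrt d\,H^2}\le\frac\tau H.$$

First run FRANCIS. By ZLKB (Appendix D.6, after rescaling), polynomially many episodes suffice for the following to hold with probability at least $1-\delta/2$. For all linear rewards $r$ simultaneously, its dataset yields a number $\hat v(r)$ and a policy $\pi(r)$ with
$$\max_\pi J_r(\pi)-\zeta\max_t\|r_t\|\le\hat v(r)\le J_r(\pi(r))+\zeta\max_t\|r_t\|.$$

**Procedure.** Maintain a list $\mathcal P$ of policies, starting with an arbitrary one. When a policy joins the list, collect $m$ of its transitions at each timestep, using a fresh episode for each transition.

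Let $\Phi_{\mathcal P}$ be (2) with three changes: the maximum ranges over $\mathcal P$, expectations are empirical, and the term $\frac{\tau^2}2\sum_t\|A_t\|_F^2$ is added. The proof of Lemma 2 now gives the first identity of (4) with right-hand side
$$\Lambda_t=I-\tau^2A_tA_t^\top.$$
Hence $\|A_t\|\le1/\tau$, $\sum_\pi\lambda_\pi u_{\pi,t}^2\le d$, and $\sum_tu_{\pi,t}^2\le dH$ for all $\pi\in\mathcal P$.

At the minimizer, look for a unit vector $y=(y_t)_{t<H}$ whose reward $r^y_t=A_t^\top y_t$, with $r^y_H=0$, has $\hat v(r^y)\ge6\sqrt{dH}$. If there is one, add $\pi(r^y)$ to $\mathcal P$ and repeat. Otherwise run Steps 2–4 of Algorithm 1 on the empirical distributions, with $\kappa=\epsilon^2/(224^2d^2H)$. Cap the number of additions at $CdH\log(1/\tau)$.

**Concentration.** For polynomially large $m$, the following hold with probability at least $1-\delta/2$, for all $t$, $\theta$ and $\pi\in\mathcal P$:

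1. The empirical mean feature is within $\zeta$ of $\bar\phi_{\pi,t}$.
2. The empirical means of $f_\theta(s^+,\pi_{t+1}(s^+))$ and $N_\theta(s^+)$ are within $\zeta\|\theta\|$ of their expectations.
3. The final pool satisfies $\|R_t(\theta)\|\le\zeta\|\theta\|$, where $R_t(\theta)=\sum_i\mu_iv_i\big(V_\theta(s_i^+)-\phi_i^\top T_t(\theta)\big)$.

Each follows from Hoeffding's inequality and a net of the unit sphere, since the summands are bounded, positively homogeneous and Lipschitz in $\theta$. For the first two, each policy is fixed before its samples are drawn. For the third, the policies, the $A_t$ and $\lambda$ do not depend on the stored successors. These successors are therefore independent given the stored state-action pairs and the FRANCIS data.

**Termination.** An added policy has $J_{r^y}\ge5\sqrt{dH}$. By item 1 and Cauchy–Schwarz, it has $\sum_tu_{\pi,t}^2\ge16dH$ at the old minimizer $A$. At the new minimizer $A'$, this sum is at most $dH$.

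The objective is invariant under left multiplication by orthogonal matrices, so we may write $A_t'=Q_tA_t$ with $Q_t\succ0$. Some $Q_t$ must then have an eigenvalue at most $1/4$.

The map $Q\mapsto\Phi_{\mathcal P}(QA)$ is a convex function minus $\sum_t\log\det Q_t$, and it is minimized at the identity. Therefore
$$\Phi_{\mathcal P}(A')-\Phi_{\mathcal P}(A)\ge\sum_t\big(\operatorname{tr}(Q_t-I)-\log\det Q_t\big)\ge\log4-\tfrac34>\tfrac12.$$
Each addition thus raises the minimum by more than $1/2$. The minimum always lies in $[-dH\log(1/\tau),\,dH]$, so the cap is not reached.

**Accuracy.** At termination, every policy satisfies $\sum_t\|A_t\bar\phi_{\pi,t}\|^2\le49dH$. Explorability gives $\|A_t\|\le7\sqrt{dH}/\nu$, and hence $\Lambda_t\succeq I/2$. As in Section 5.4,
$$\hat T_t-T_t=A_t^\top\Lambda_t^{-1}(E_t+R_t).$$

Run LSVI on an implicitly regular $r$. Define $e$ as in Lemma 1, and put
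$$\mathcal E=\max_\pi\sum_t|\bar\phi_{\pi,t}^\top e_t|,\qquad\Theta=\max_t\|\hat\theta_t\|,\qquad\Gamma=\operatorname{span}(r+e).$$
By item 2, inequality (5) holds with $\Gamma+H\zeta\Theta$ in place of $\Gamma$. Thus
$$\mathcal E\le14\sqrt{dH}\Big(2\sqrt{d\kappa}\,(\Gamma+H\zeta\Theta)+\sqrt H\zeta\Theta\Big)\le\frac\epsilon8\Gamma+15\sqrt d\,H\zeta\Theta.$$

Here $\Gamma\le2+2\mathcal E$. Explorability gives $\|r_t\|\le1/(H\nu)$ and $\|e_t\|\le\mathcal E/\nu$. Since $T_t$ does not increase norms, $\Theta\le(1+H\mathcal E)/\nu$.

Substituting yields $\mathcal E\le\frac{5\epsilon}{16}(1+\mathcal E)$, so $\mathcal E\le\epsilon/2$. The regret is at most $\operatorname{span}(e)\le2\mathcal E\le\epsilon$. $\blacksquare$

## C Lower Bounds

### C.1 Building blocks

**Menus.** For a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$, choose unit vectors $\chi_z\in\mathbb R^{k-1}$ with pairwise inner products at most $1/2$. Random sign vectors achieve this with $k=O(\log|\mathcal Z|)$. For $S\subseteq\mathcal Z$, define
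$$\mathcal M(S)=\{0\}\cup\Big\{\big(1,\tfrac{\chi_z+\chi_{z'}}2\big):z,z'\in\mathcal Z,\ z\ne z'\Big\}\cup\{(1,\chi_z):z\in S\}\subset\mathbb R^k.$$

**(M1)** For fixed $\theta$ and $x\in\mathbb R$, the quantity $\max\{x,\max_{v\in\mathcal M(S)}v^\top\theta\}$ is affine in the indicator vector of $S$. Indeed, two points cannot both strictly beat their midpoint, so the membership of at most one $z$ matters.

**(M2)** For $\vartheta_z=(-3,4\chi_z)$, every $v\in\mathcal M(S)$ has $v^\top\vartheta_z\in[-7,1]$, and $\max_{v\in\mathcal M(S)}v^\top\vartheta_z=\mathbf 1\{z\in S\}$.

We also use the usual coupling of sampling with and without replacement.

**(R)** The membership bits of $m$ distinct elements of $[L]$ in a uniformly random subset of size $pL$ are within total variation distance $m^2/L$ of independent Bernoulli$(p)$ bits.

**Lemma 6.** *Given positive integers $n_0,D,h$, there are*

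- *an integer $L$;*
- *a set $\mathcal Z$ of size $\operatorname{poly}(n_0,D,h)$, partitioned into classes $\mathcal Z_p$ for $p\in\{\frac1{4h},\frac2{4h},\dots,\frac12\}$;*
- *sets $S_\ell\subseteq\mathcal Z$, indexed by labels $\ell\in\{\pm1\}^D\times[L]$,*

*with the following properties. Write $\xi_\ell(z)=\mathbf 1\{z\in S_\ell\}$, and let $\mathbb E_p$ denote the average over $z\in\mathcal Z_p$.*

*(a) For every $a$ and $z\in\mathcal Z_p$, we have $\sum_x\xi_{(a,x)}(z)=pL$.*

*(b) For every $\ell$, we have $\mathbb E_p\,\xi_\ell\le2p$.*

*(c) For any $m\le n_0$ distinct labels and any $\beta\in\mathbb R^m$,*
$$\mathbb E_p\Big|\sum_i\beta_i\xi_{\ell_i}\Big|\ge\tfrac14\|\beta\|_1\,(p^{-2}+m/p)^{-1/2}.$$

*Proof.* First consider independent Bernoulli$(p)$ bits. Subtracting an independent copy leaves random signs on a random set $I$. This set contains each index independently with probability $2p(1-p)\ge p$. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give
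$$\mathbb E\Big|\sum_i\beta_i\xi_i\Big|\ge\frac1{2\sqrt2}\,\mathbb E\sum_{i\in I}\frac{|\beta_i|}{\sqrt{|I|}}\ge\frac{p\,\|\beta\|_1}{3\sqrt{1+mp}}.$$
It therefore suffices to match all these expectations within $\tau\|\beta\|_1$, where $\tau=1/(48h\sqrt{1+n_0})$. The case $m=1$ then gives (b).

Take $L\ge3n_0^2/\tau$ to be a polynomially large multiple of $4h$, and give each class $M$ elements. Independently for each $a$ and $z\in\mathcal Z_p$, put $z$ in a uniformly random $pL$ of the sets $S_{(a,x)}$. This ensures (a).

Fix the labels and a vector with $\|\beta\|_1=1$. The variables $|\sum_i\beta_i\xi_{\ell_i}(z)|$ lie in $[0,1]$ and are independent over $z$. By (R), their mean is within $\tau/3$ of the Bernoulli value. By Hoeffding's inequality, their average deviates from this mean by more than $\tau/3$ with probability at most $2e^{-2M\tau^2/9}$.

Both expectations are $1$-Lipschitz in $\beta$ for the $\ell_1$ norm. Take a union bound over $p$, over the tuples of labels, and over a $\tau/6$-net of size at most $(13/\tau)^m$. It suffices to choose $M=O\big(n_0\tau^{-2}(D+\log(L/\tau))\big)$. $\blacksquare$

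### C.2 Proof of Theorem 3

Let $h=H-1$, $D=\lfloor d/2\rfloor$ and $n_0=\lceil d^3H^2/\epsilon^2\rceil$, and apply Lemma 6. Then $k=O(\log(dH/\epsilon))$. Put $b=\lfloor d/(2k+2)\rfloor$. The hypothesis on $d$ ensures $b\ge2$ and $D\ge128$.

**The MDP.** A nonterminal state is a pair $(j,\ell)$ of a *type* $j\in[b]$ and a label $\ell$. The initial state is uniform over these pairs. Features lie in $\mathbb R^b\oplus\mathbb R^D\oplus\mathbb R^{bk}$, which has dimension at most $d$. There are two kinds of actions:

- *Continue* with $a\in\{\pm1\}^D$. The feature is $(\mathbf e_j,a,0)$, and the next state is $(j,(a,x))$ with $x$ uniform in $[L]$.
- *Stop* with $v\in\mathcal M(S_\ell)$. The feature is $(0,0,\mathbf e_j\otimes v)$, and the next state is absorbing with zero features.

By (M1) and Lemma 6(a), the expectation of $V_\theta$ after continuing depends only on $j$. After stopping it is zero. Hence (1) holds.

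**The regression.** Consider an $\epsilon$-sufficient dataset of size $n$. We may assume $n\le n_0$. Its Gram matrices are block diagonal between the continuing and stopping coordinates, and the fitted stopping coordinates vanish.

At each timestep, merge continuing transitions that have the same successor, as these also have the same feature. Let $n_{t,j}$ count the remaining ones of type $j$, and let $n_j=\sum_tn_{t,j}$.

Let $\alpha_i\in\mathbb R^D$ be the middle block of $w_i\Sigma_t^{-1}\phi_i$. The identity $\sum_iw_i\Sigma_t^{-1}\phi_i\phi_i^\top=I$ gives $\sum_i\alpha_i^\top a_i=D$ at each timestep. Define
$$\sigma_{t,j}=\sum_{i\text{ of type }j}\|\alpha_i\|_1,\qquad\sigma_j=\sum_t\sigma_{t,j}.$$
Since $a_i\in\{\pm1\}^D$, we have
$$\sum_j\sigma_j\ge Dh.\tag{8}$$

**A family of rewards.** Fix a type $j$ and elements $z_1,\dots,z_h\in\mathcal Z$. Set $\theta_1=0$ and $\theta_{t+1}=(0,0,\mathbf e_j\otimes\vartheta_{z_t})$. On the reward
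$$r_t=\theta_t-\hat T_t(\theta_{t+1}),\qquad r_H=\theta_H,$$
LSVI produces exactly these iterates.

By (M2), the regression target is $\xi_{\ell_i}(z_t)$ on continuing transitions of type $j$, where $\ell_i$ is the successor's label. It is zero on all other transitions. Thus $\hat T_t(\theta_{t+1})=(c_t,g_t,0)$ with
$$g_t=\sum_{i\text{ of type }j}\alpha_i\,\xi_{\ell_i}(z_t).$$

Let $\bar\xi_t$ be the weighted average of the targets on type $j$. The normal equation for each type $j'$ gives $|c_t(j')|\le\mathbf 1\{j'=j\}\,\bar\xi_t+\|g_t\|_1$.

Put $X=\sum_t\bar\xi_t$ and $Y=\sum_t\|g_t\|_1$. An episode stops at most once, and it has type $j$ with probability $1/b$. Therefore
$$\operatorname{span}(r)\le4Y+2(7+X)/b.$$

Let $a_t^*$ be a sign vector of $g_t$. On the other types, always continuing with $a_t^*$ is greedy. It earns $2Y$ less than always continuing with $-a_t^*$, so its regret is at least $(1-1/b)\,2Y\ge Y$.

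This conclusion does not depend on tie-breaking. Adding $\delta(0,a_t^*,0)$ to $\theta_t$ for $t\le h$ makes these actions uniquely greedy, and the corresponding reward tends to $r$ as $\delta\downarrow0$.

Sufficiency now gives $Y\le\epsilon\operatorname{span}(r)$. Since $\epsilon\le1/8$,
$$Y\le4\epsilon(7+X)/b.\tag{9}$$

**Averaging.** Suppose $\sigma_j>0$. Draw $z_t$ uniformly from $\mathcal Z_{p_t}$, where
$$p_t=\frac{1+\lfloor h\sigma_{t,j}/\sigma_j\rfloor}{4h}.$$
Then $\sum_tp_t\le1/2$, $p_t\ge1/(4h)$ and $\sigma_{t,j}/\sigma_j\le4p_t$.

Lemma 6(b) gives $\mathbb EX\le1$. Apply Lemma 6(c) to each coordinate of $g_t$, and then Jensen's inequality with weights $\sigma_{t,j}/\sigma_j$. This gives
$$\mathbb EY\ge\frac14\sum_t\sigma_{t,j}\Big(p_t^{-2}+\frac{n_{t,j}}{p_t}\Big)^{-1/2}\ge\frac{\sigma_j}{8\sqrt{4h^2+n_j}}.$$
Together with (9), this yields $\sigma_j\le256\,\epsilon\sqrt{4h^2+n_j}/b$. The same bound holds trivially when $\sigma_j=0$.

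Summing over $j$, and using (8) and Cauchy–Schwarz,
$$n\ge bh^2\Big[\Big(\frac D{256\epsilon}\Big)^2-4\Big]\ge\frac{c\,bD^2h^2}{\epsilon^2}.\qquad\blacksquare$$

### C.3 Proof of Theorem 4

Let $D=d-1$ and $\eta=1/\lfloor1/(28\epsilon)\rfloor$, so that $28\epsilon\le\eta\le\min\{56\epsilon,1/4\}$. Put $n_0=\lceil d^3/\epsilon^2\rceil$. Let $L\ge16n_0^2$ be a polynomially large multiple of $2D/\eta$.

Take $\mathcal Z$ of size $M=\lceil C(B+n_0\log(d2^DL))\rceil$, so that $k=O(\log(dB/\epsilon))$. Finally, set
$$b=\lfloor d/k\rfloor,\qquad n=\lfloor bD^2/(32\eta)^2\rfloor\le n_0.$$

**A random MDP.** The initial state has actions $a\in\{\pm1\}^D$ with features $(1,a)$. The second-step states are all pairs $(j,S)$ with $j\in[b]$ and $S\subseteq\mathcal Z$. Their action features are $\mathbf e_j\otimes\mathcal M(S)$. Here we keep unreachable states, so that the feature map is fixed.

Draw independent uniform vectors $\gamma_{j,z}\in\{\pm1\}^D$. For each $(j,a)$, form sets $S_{j,a,1},\dots,S_{j,a,L}$ by placing each $z$, independently, in a uniformly random
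$$L\big(\tfrac12+\eta\,a^\top\gamma_{j,z}/D\big)$$
of them. Action $a$ leads to $(j,S_{j,a,x})$ with $j$ and $x$ uniform. The membership probabilities are affine in $a$, so (M1) gives (1).

By (M2), the reward $r_1=0$, $r_2=\frac b{14}\,\mathbf e_j\otimes\vartheta_z$ is implicitly regular. The optimal value of the first action $a$ under it is $\frac1{14}\big(\frac12+\eta\,a^\top\gamma_{j,z}/D\big)$. An $\epsilon$-optimal policy must therefore have *score* $a^\top\gamma_{j,z}/D\ge1/2$.

**A fixed description.** A *description* consists of at most $n$ indices $(j,a,x)$ and a $B$-bit string. Every admissible input to the planner arises from a description. Fix one, and choose a type $j$ that has $m\le n/b$ distinct indices in it.

Let $O_z$ be the $m$ membership bits of $z$ in the corresponding sets. The pairs $(\gamma_{j,z},O_z)$ are independent over $z$, and they are independent of the rest of the planner's input.

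Flipping one coordinate of $\gamma_{j,z}$ changes each membership probability by $2\eta/D$. All these probabilities lie in $[1/4,3/4]$. By Pinsker's inequality and (R), the law of $O_z$ changes in total variation by at most
$$4\eta\sqrt m/D+2m^2/L\le1/4.$$
Consequently the independent variables $Y_z=\|\mathbb E[\gamma_{j,z}\mid O_z]\|_1/D\in[0,1]$ have means at most $1/4$.

Conditionally on the planner's input, its scores on the $M$ rewards of type $j$ are independent and lie in $[-1,1]$. Their conditional means are at most $Y_z$. Apply Hoeffding's inequality first to the $Y_z$ and then to the scores. The average score reaches $1/2$ with probability at most $2e^{-cM}$.

**Union bound.** There are at most $2^B(1+b2^DL)^n$ descriptions. By the choice of $M$, some realization of the kernel makes the average score smaller than $1/2$ for all of them. For that kernel, every admissible input fails on some reward. Since $n\ge c\,d^3/(\epsilon^2\log(dB/\epsilon))$, the theorem follows. $\blacksquare$
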